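# Optimal portfolios when the loan can default

Claude

*Autonomous unpublished manuscript*

**Abstract:** A credit spread is the price of a possible default, yet in the portfolio problem with a loan dependent spread the default never occurs. We let it occur. Stock returns are Lévy processes without upward jumps, there are no short sales, and the investor may take or grant instantaneous non-recourse loans against any position. The loan rate, which is the same for both parties, is an arbitrary time independent function of collateral and leverage. We prove that either the rates permit unbounded profit at bounded risk, or the problem is solved by the formula of complete markets, for every smooth strictly concave utility function satisfying a growth condition. All investors then hold tranches of one fund, and the optimum is a limit of strategies with finitely many loans. For finite crash intensity we compute the fund in two cases. In one of them, loans priced by a kernel, three layers of credit suffice and two may not. We also derive the spread from an efficient equilibrium, for one stock and investors with nonincreasing relative risk aversion.

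## 1 Introduction

The optimal portfolio of Merton (1971) often requires heavy borrowing. Krekel (2002) objected that a crash can ruin such an investor, so that a lender will charge a rate which grows with leverage. He postulated three shapes for this rate and solved the resulting problems for logarithmic and power utility. His prices are continuous, however, and every loan is repaid. Two questions remain. How should one invest if the loan really can default? And which spread does default risk produce?

Adding crashes normally destroys explicit solutions. In Lévy markets they are known for special utility functions, see Aït-Sahalia, Cacho-Diaz and Hurd (2009) and Nutz (2012). For general utility there is the duality theory of Kramkov and Schachermayer (1999), in which the state price density depends on the investor. Schachermayer, Sîrbu and Taflin (2009) showed that a common density exists precisely when European options on the growth optimal portfolio can be replicated. With jumps this is exceptional. Carr, Jin and Madan (2001) obtain explicit solutions by assuming a complete market of options.

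Our main result, Theorem 1, is that default itself restores a common density. The jumps are downward and otherwise arbitrary. Nothing can be sold short, no strategy gains in a crash, and the loan rates need not come from a linear pricing rule. The reason is an accounting identity: a loan and the borrower's equity add up to the collateral, whatever the rate. No position is underpriced relative to the growth optimal fund, so every piece cut from this fund is priced exactly. Every investor needs only these pieces.

The other results make the solution concrete.

* Under power utility the optimal loan-to-value ratios follow a Beta law which does not depend on the market (Theorem 2).
* For one stock with a quoted spread, the fund is read off from a concave majorant. This covers Krekel's polygon and logistic spreads (Theorem 3).
* If loans are priced by a kernel, three layers of credit suffice for any number of stocks, and three cannot be replaced by two (Theorem 4).
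* In a one-stock economy with nonincreasing relative risk aversion, defaultable loans support an efficient equilibrium with an explicit spread (Theorem 5).

Theorems 3 to 5 assume a finite crash intensity.

Several ideas come from elsewhere. The view of debt and equity as options on the collateral is due to Merton (1974). Menus of secured loans, and loans secured by loans, are studied in discrete time by Fostel and Geanakoplos (2015) and Gong and Phelan (2020). Cvitanić and Karatzas (1992) found a common density for cone constraints in Brownian markets with deterministic coefficients. Section 3 adapts the usual construction of the growth optimal portfolio, as in Kardaras (2009). Anderson and Raimondo (2008) constructed efficient equilibria for diffusions, and Larsen and Sae-Sue (2016) constructed Lévy equilibria for exponential utility.

## 2 Model

The filtration is generated by an $n$-dimensional Brownian motion $W$ and an independent Poisson random measure on $[0,T]\times\mathcal Z$, where $\mathcal Z=(-1,0]^n\setminus\{0\}$. The intensity is $dt\,\nu(dz)$ with $\int|z|^2d\nu<\infty$, and $\tilde\mu$ is the compensated measure. Cash earns the rate $\bar r$. The stock prices satisfy

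$$dP_i(t)=P_i(t-)\Big[b_i\,dt+\sigma_i'\,dW+\int z_i\,\tilde\mu(dt,dz)\Big].$$

**Positions.** A *position* is a triple $A=(a,v,f)$ with $a\in\mathbb R$, $v\in\mathbb R^n$ and a Borel function $f:\mathcal Z\to[0,1]$ such that $1-f\in L^2(\nu)$. Its return is

$$dR^A=a\,dt+v'dW+\int(f-1)\,d\tilde\mu .$$

Thus $a$ is the expected return, and $f(z)$ is the fraction of value which survives the crash $z$. Cash is $(\bar r,0,1)$ and stock $i$ is $(b_i,\sigma_i,1+z_i)$. Convergence, boundedness and closure refer to the Hilbert norm of $(a,v,1-f)$ in $\mathbb R\times\mathbb R^n\times L^2(\nu)$.

**Loans.** Against one unit of $A$ one may borrow $K\in(0,1)$, which gives the leverage $u=1/(1-K)$. The loan is renewed continuously at a rate $r(A,K)$. *We make no assumption on the real valued function $r$.* If a crash leaves $f(z)<K$, the lender receives the collateral and nothing else. His expected loss rate is $\ell=\int(K-f)^+d\nu<\infty$. Per unit invested, the loan and the borrower's margin account are the positions

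$$L_KA=\Big(r(A,K)-\frac{\ell}{K},\ 0,\ \frac{f\wedge K}{K}\Big),\qquad M_KA=\Big(\frac{a-Kr(A,K)+\ell}{1-K},\ \frac{v}{1-K},\ \frac{(f-K)^+}{1-K}\Big).$$

They satisfy

$$A=K\,L_KA+(1-K)\,M_KA. \tag{1}$$

The investor can take either side, pool positions, and pledge them again. Let $\mathcal C_0$ be the convex hull of cash and the stocks, and put

$$\mathcal C_{m+1}=\operatorname{conv}\{L_KA,\ M_KA:\ A\in\mathcal C_m,\ 0<K<1\},\qquad \mathcal C=\bigcup_m\mathcal C_m .$$

The set $\mathcal C_m$ consists of the positions with at most $m$ layers of credit. By (1) these sets increase with $m$.

For $0\le K<K'\le1$ we call $M_{K/K'}L_{K'}A$ a *tranche* of $A$, where $L_1$ and $M_0$ denote the identity. Its survival function is $(f\wedge K'-K)^+/(K'-K)$. Its volatility is $v/(1-K)$ if $K'=1$, and zero otherwise.

**The problem.** A *strategy* is a predictable process $A_t=(a_t,v_t,f_t)$ with values in the convex hull of finitely many elements of $\mathcal C$. Its wealth is the nonnegative solution of

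$$dX_t=X_{t-}\Big[a_t\,dt+v_t'\,dW+\int(f_t-1)\,d\tilde\mu\Big],\qquad X_0=x>0. \tag{2}$$

We look for

$$V(x)=\sup E\,U(X_T). \tag{3}$$

The utility function $U:(0,\infty)\to\mathbb R$ is increasing, strictly concave and $C^1$, with $U'(\infty)=0$ and $U(0):=U(0+)$. Let $I$ be the inverse of $U'$, extended by zero beyond $U'(0+)$. We assume $I(y)\le C(1+y^{-C})$ for some $C\ge1$. Logarithmic, power and exponential utility are included.

Section 3 constructs the growth optimal fund and Section 4 solves (3). Section 5 computes the fund, Section 6 derives an equilibrium spread, and Section 7 concludes.

## 3 Logarithmic Utility

Let $\psi(w)=w-1-\ln w$. The growth rate of a position is

$$g(A)=a-\tfrac12|v|^2-\int\psi(f)\,d\nu\in[-\infty,\infty).$$

Put $g^*=\sup_{\mathcal C}g\ge\bar r$. If $g(A)$ and $g(B)$ are finite, then

$$g\Big(\frac{A+B}2\Big)-\frac{g(A)+g(B)}2=\frac{|v_A-v_B|^2}{8}+\int\ln\cosh\Big(\frac12\ln\frac{f_A}{f_B}\Big)d\nu=:d(A,B). \tag{4}$$

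Since $\psi''\ge1$ on $(0,1]$, we have $8d(A,B)\ge|v_A-v_B|^2+\int(f_A-f_B)^2d\nu$.

**Proposition 1 : Existence of the fund**

*Let $g^*<\infty$. All sequences $A_j\in\mathcal C$ with $g(A_j)\to g^*$ converge to the same position $A^*=(a^*,v^*,f^*)$, and $g(A^*)=g^*$. The function $k=1/f^*$ satisfies $\int(k-1)^2/k\,d\nu<\infty$. Define*

$$\rho=a^*-|v^*|^2-\int\frac{(k-1)^2}{k}\,d\nu,\qquad \delta(A)=a-\rho-v^{*\prime}v-\int(k-1)(1-f)\,d\nu. \tag{5}$$

*Then $\delta$ is affine and continuous, $\delta(A^*)=0$, and $\delta\le0$ on $\mathcal C$.*

**Proof:**

*Convergence.* Let $\varepsilon_j=g^*-g(A_j)$. As $\mathcal C$ is convex, (4) gives $d(A_i,A_j)\le(\varepsilon_i+\varepsilon_j)/2$. Hence $(v_j,f_j)$ converges to some $(v^*,f^*)$.

Pass to a subsequence with $\sum\varepsilon_j<\infty$ and $f_j\to f^*$ a.e. By Fatou's lemma,

$$\int\ln\cosh\Big(\frac12\ln\frac{f_j}{f^*}\Big)d\nu\le\frac{\varepsilon_j}2 .$$

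So $f^*>0$ a.e., and $\omega=\sup_j|\ln(f_j/f^*)|$ satisfies $\int\omega\wedge\omega^2\,d\nu<\infty$. On $(0,1]$ the function $\psi(w)$ is comparable to $|\ln w|\wedge|\ln w|^2$, and $|\ln f_j|\le|\ln f_1|+2\omega$. Dominated convergence gives $\int\psi(f_j)d\nu\to\int\psi(f^*)d\nu<\infty$. Therefore

$$a_j\to a^*:=g^*+\tfrac12|v^*|^2+\int\psi(f^*)\,d\nu .$$

Every subsequence has a further subsequence of this kind, so the whole sequence converges. Interlacing two sequences shows that the limit is unique.

*First order condition.* Let $B\in\mathcal C$ have $\inf f_B>0$, and let $0<\varepsilon\le1$. The function $g$ is continuous on sets of positions whose survival functions have a common positive lower bound. Passing to the limit in $g((1-\varepsilon)A_j+\varepsilon B)\le g^*$ gives

$$g((1-\varepsilon)A^*+\varepsilon B)-g(A^*)\le0 .$$

Divide by $\varepsilon$ and let $\varepsilon\downarrow0$. The difference quotients of the concave function $-\psi$ increase, so monotone convergence yields

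$$a_B-a^*-v^{*\prime}(v_B-v^*)+\int(k-1)(f_B-f^*)\,d\nu\le0. \tag{6}$$

Taking cash for $B$ shows that $\int(k-1)^2/k\,d\nu<\infty$. Hence $k-1$ is square integrable on $\{k\le2\}$ and integrable on $\{k>2\}$, a set of finite measure. Since $0\le f\le1$, it follows that $\delta$ is finite and continuous.

Now (6) says $\delta(B)\le0$. Mixing with cash extends this to all $B\in\mathcal C$. The equality $\delta(A^*)=0$ is the definition of $\rho$. □

We call $A^*$ the *fund*, and we fix a sequence $A_j\to A^*$ as above. Let $N$ be the wealth of the constant position $A^*$ with $N_0=1$, and let $H=1/N$. By Itô's formula,

$$dH_t=H_{t-}\Big[-\rho\,dt-v^{*\prime}dW+\int(k-1)\,d\tilde\mu\Big].$$

For any bounded predictable process of positions with wealth $X$ we obtain

$$d(HX)_t=H_{t-}X_{t-}\Big[\delta(A_t)\,dt+(v_t-v^*)'dW+\int(kf_t-1)\,d\tilde\mu\Big]. \tag{7}$$

We have $EH_t=e^{-\rho t}$. All positive moments of $N_t$ are finite, because the Lévy process $\ln N$ has no upward jumps.

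The next result will identify the fund in Section 5. A *price bound* is a triple $(\hat\rho,\hat v,\hat k)$ with $\hat k\ge1$ and $\int\psi(\hat k)d\nu<\infty$ such that

$$a\le\hat\rho+\hat v'v+\int(\hat k-1)(1-f)\,d\nu\quad\text{for all }(a,v,f)\in\mathcal C. \tag{8}$$

Its *cost* is $J=\hat\rho+\frac12|\hat v|^2+\int\psi(\hat k)\,d\nu$.

**Proposition 2 : Dual description of the fund**

*We have $g^*<\infty$ if and only if a price bound exists. In that case $(\rho,v^*,k)$ is the unique price bound of least cost, its cost is $g^*$, and $g\le g^*$ on $\overline{\mathcal C}$.*

**Proof:** Inequality (8) extends to $\overline{\mathcal C}$ by continuity. From $\psi(\hat kf)=\psi(\hat k)+\psi(f)-(\hat k-1)(1-f)$ we get

$$g(A)\le J-\tfrac12|v-\hat v|^2-\int\psi(\hat kf)\,d\nu,\qquad A\in\overline{\mathcal C}.$$

Thus $g^*\le J$. If $g^*=J$, the choice $A=A^*$ forces $\hat v=v^*$ and $\hat k=k$. Conversely, if $g^*<\infty$, then $(\rho,v^*,k)$ is a price bound by Proposition 1, and inserting (5) shows that its cost is $g^*$. □

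## 4 General Utility

Let $G:(0,1]\to[0,1]$ be nondecreasing with $G(1)=1$, and either $C^1$ or piecewise linear. Denote by $A^G$ the position determined by

$$v=G'(1)\,v^*,\qquad f=G(f^*),\qquad\delta(A^G)=0 .$$

It is an increasing function of the fund, at the price dictated by $H$. The following lemma says that the market supplies it at this price.

**Lemma 1 : Tranches of the fund are priced exactly**

*If $G$ is piecewise linear with $G(0+)=0$, then $A^G$ is the limit, as $j\to\infty$, of convex combinations of tranches of $A_j$. If $G$ is $C^1$, then $A^G$ is a limit of positions of the first kind.*

**Proof:** Let $B_j=M_{K/K'}L_{K'}A_j$. Applying (1) twice writes $A_j$ as a convex combination of elements of $\mathcal C$ in which $B_j$ has the weight $K'-K$. Since $\delta$ is affine and nonpositive on $\mathcal C$,

$$\delta(A_j)\le(K'-K)\,\delta(B_j)\le0 .$$

But $\delta(A_j)\to\delta(A^*)=0$, so $\delta(B_j)\to0$. The volatility and survival function of $B_j$ converge. By (5) its expected return converges as well. Hence $B_j\to A^G$ for $G(w)=(w\wedge K'-K)^+/(K'-K)$. Convex combinations of these ramps give the first assertion.

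If $G$ is $C^1$, let $G_m$ interpolate $G$ linearly at $1/m,2/m,\dots,1$, with $G_m(0)=0$. Then $G_m\to G$ on $(0,1]$ and $G_m'(1)\to G'(1)$. Moreover $1-G_m(w)\le C(1-w)$ uniformly in $m$. Dominated convergence and (5) give $A^{G_m}\to A^G$. □

**Lemma 2 : Approximation of wealth**

*If uniformly bounded predictable processes of positions $A^j_t$ converge pointwise to $A_t$, then $X^j_T\to X_T$ in $L^2$. If $A_t$ is bounded and predictable with values in the closure of a set $\mathcal S$, then such $A^j_t$ can be chosen with finitely many values in $\mathcal S$.*

**Proof:** By (2) and Itô's isometry,

$$E|X^j_t-X_t|^2\le C\int_0^tE|X^j_s-X_s|^2\,ds+C\,E\int_0^TX_s^2\,\|A^j_s-A_s\|^2\,ds .$$

Dominated convergence and Gronwall's lemma give the first claim. For the second, fix a dense sequence in $\mathcal S$ and let $A^j_t$ be the first point nearest to $A_t$ among its first $j$ terms. □

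**Theorem 1 : Optimal portfolios for arbitrary loan rates**

*(a) If $g^*=\infty$, there are strategies with initial wealth $x$ and $X_T\to\infty$ in probability, and $V(x)=U(\infty)$.*

*(b) If $g^*<\infty$, every strategy satisfies $E[H_TX_T]\le x$. Conversely, let $h\ge0$ be nondecreasing with $E[H_Th(N_T)]=x$. Then $h(N_T)$ is a limit in probability of final wealths of strategies which start from $x$. Each of these strategies holds only tranches of a single $A_j$.*

*(c) If $g^*<\infty$, choose $y>0$ with $E[H_TI(yH_T)]=x$. Then*

$$V(x)=E\,U(X^*)\in\mathbb R,\qquad X^*=I(yH_T). \tag{9}$$

*The final wealths of every maximising sequence in (3) converge to $X^*$ in probability.*

**Proof:**

*(a)* Take $A\in\mathcal C$ with $g(A)\ge-\bar r$, and let $B$ be the equal mixture of $A$ and cash. By (4),

$$g(B)\ge\tfrac12\big(g(A)+\bar r\big)+\tfrac18\Big(|v|^2+\int(1-f)^2d\nu\Big).$$

For the constant strategy $B$, the variable $\ln(X_T/x)$ has mean $Tg(B)$ and variance

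$$T\Big(\tfrac14|v|^2+\int\ln^2\tfrac{1+f}2\,d\nu\Big)\le8Tg(B).$$

Let $g(A)\to\infty$. Chebyshev's inequality gives $X_T\to\infty$ in probability. If half of the initial wealth is left in cash, the final wealth is also bounded away from zero. Hence $V(x)=U(\infty)$.

*(b)* By (7) and $\delta\le0$, the process $HX$ is a nonnegative local supermartingale. This gives the inequality.

For the converse, suppose first that $h$ is smooth, positive, and constant near $0$ and near $\infty$. Put

$$F(t,y)=E\big[H_{T-t}\,h(yN_{T-t})\big],\qquad X_t=F(t,N_t).$$

Under the probability measure with density $e^{\rho T}H_T$, the process $\ln N$ is again a Lévy process. Hence $F$ is $C^{1,2}$ and nondecreasing in $y$, and $F$, $1/F$ and $yF_y$ are bounded. Moreover $H_tX_t=E[H_Th(N_T)\mid\mathcal F_t]$.

By Itô's formula $X$ satisfies (2) with some predictable $a_t$ and with

$$v_t=G_t'(1)\,v^*,\qquad f_t=G_t(f^*),\qquad G_t(w)=\frac{F(t,wN_{t-})}{F(t,N_{t-})}.$$

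Since $HX$ is a martingale, its drift in (7) vanishes. So the position held at time $t$ is $A^{G_t}$. This process is bounded, because $1-G_t(w)\le\min(1,C|\ln w|)\le C'(1-w)$.

By Lemmas 1 and 2 we can approximate it by a process with finitely many values $A^G$, each $G$ piecewise linear with $G(0+)=0$. By the same lemmas we can then replace these finitely many values by combinations of tranches of one $A_j$. This proves the claim for smooth $h$.

A general $h$ is the pointwise limit of the functions $h((y\wedge m)\vee m^{-1})+m^{-1}$, which are dominated by $h+h(1)+1$. Each of these is a bounded pointwise limit of functions of the type just treated. The initial wealths converge by dominated convergence, and we rescale them to $x$.

*(c)* By the growth condition on $I$ and the moments of $N_T$, the function $y\mapsto E[H_TI(yH_T)]$ is finite and continuous. Its limits at $0$ and $\infty$ are $\infty$ and $0$, so $y$ exists. For all $w\ge0$,

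$$U(w)-yH_Tw\le U(X^*)-yH_TX^*. \tag{10}$$

The variable $X^*$ is integrable, and $U(X^*)\ge U(1)-yH_T$. Hence $U(X^*)$ is integrable. Inequality (10) and the first part of (b) give $V(x)\le EU(X^*)$.

Now $X^*=I(y/N_T)$ is a nondecreasing function of $N_T$. Take strategies with $X^j_T\to X^*$ from (b). Leave $\varepsilon x$ in cash and invest the rest according to the $j$-th strategy. Fatou's lemma and concavity yield

$$V(x)\ge E\,U\big(\varepsilon xe^{\bar rT}+(1-\varepsilon)X^*\big)\ge\varepsilon\,U(xe^{\bar rT})+(1-\varepsilon)\,EU(X^*).$$

Letting $\varepsilon\downarrow0$ proves (9).

Along a maximising sequence, the gap in (10) at $w=X_T$ tends to zero in $L^1$. By strict concavity, $X_T\to X^*$ in probability. □

**Remark 1**

The condition $g^*<\infty$ does not force a law of one price. If (8) is strict for $A$, then a whole interval of rates $r(A,K)$ keeps it valid for both $L_KA$ and $M_KA$.

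### 4.1 Power utility

By the proof of Lemma 1, the limits $L_K^*=\lim L_KA_j$ and $M_K^*=\lim M_KA_j$ exist. They are the loan and the margin account on the fund.

**Theorem 2 : Rates on the fund and the optimal loans**

*Let $g^*<\infty$. Then*

$$\lim_j r(A_j,K)=\rho+\int\Big(\frac1{f^*}-\frac1K\Big)^+d\nu. \tag{11}$$

*Let $U(x)=x^\gamma/\gamma$ with $\gamma\in(-\infty,0)\cup(0,1)$, and put $p=1/(1-\gamma)$. Then $X^*$ is the final wealth of the following constant position in $\overline{\mathcal C}$.*

1. *If $\gamma>0$, all wealth is placed in margin accounts on the fund, and $K$ has the law $\mathrm{Beta}(p-1,2)$:*
$$\int_0^1M_K^*\ p(p-1)K^{p-2}(1-K)\,dK .$$
2. *If $\gamma<0$, the fraction $p$ is placed in the fund. The rest is lent against the fund, and $K$ has the law $\mathrm{Beta}(p,1)$:*
$$pA^*+(1-p)\int_0^1L_K^*\ pK^{p-1}\,dK .$$

**Proof:** The loss rates $\int(K-f_j)^+d\nu$ converge, because $f_j\to f^*$ and $\nu(f_j<K)$ stays bounded. So $\delta(L_K^*)=0$ gives $\lim r(A_j,K)=\rho+K^{-1}\int k\,(K-f^*)^+d\nu$, which is (11).

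Both integrals exist, since $L_K^*$ is bounded and $M_K^*$ has norm $O(1/(1-K))$. Both positions have $\delta=0$ and volatility $pv^*$. Their survival function is $(f^*)^p$, since

$$w^p=\int_0^1(w-K)^+p(p-1)K^{p-2}dK\quad(p>1),$$

$$w^p=pw+\int_0^1(w\wedge K)\,p(1-p)K^{p-2}dK\quad(p<1).$$

Their wealth therefore has the form $X_t=xe^{ct}N_t^p$. By (7), $HX$ is a local martingale and the exponential of a Lévy process, hence a martingale. So $E[H_TX_T]=x$, and $X_T=X^*$. □

**Remark 2**

For $\gamma>0$, the share of wealth in accounts with leverage above $u$ is asymptotic to $p(p-1)/(2u^2)$, whatever the spreads are. Geerolf (2018) obtains a Pareto law for leverage in a static model of disagreement.

Default is essential for (9). Let $n=1$, $\sigma>0$ and $\nu\ne0$. Loans which never default produce only the pairs $(v,f)=(\pi\sigma,1+\pi z)$. If the fund has $\pi>0$, the required pair $(p\pi\sigma,(1+\pi z)^p)$ is not among them for any $p\neq1$.

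## 5 Computation of the Fund

In this section $\nu$ is finite.

### 5.1 One stock with a quoted spread

Let $n=1$ and $\sigma>0$, and let $\nu$ have no atoms. A loan on the stock costs $\bar r+s(K)$ and defaults with intensity $q(K)=\nu(1+z<K)$. We assume

$$K\,s(K)=\int_0^K\lambda(w)\,dw$$

with a bounded *marginal spread* $\lambda$, which need not be monotone. In terms of leverage, $\lambda=s+u(u-1)\,ds/du$. So the polygon and logistic spreads of Krekel (2002) qualify.

Every position in $\mathcal C$ has $f=G(1+z)$ and $v=G'(1)\sigma$, where $G:[0,1]\to[0,1]$ is piecewise linear and nondecreasing with $G(1)=1$. All such $G$ occur, by combining cash with tranches of the stock.

We fix the rates on other collateral by the law of one price. That is, we write $G(w)=G(0)+G'(1)w+\sum c_i\,(w\wedge K_i)$ and require the expected return to be that of the corresponding combination of cash, stock and loans on the stock. This gives

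$$a-\bar r=G'(1)\,\beta+\int_0^1G'(\lambda-q)\,dK,\qquad\beta=b-\bar r-\int_0^1(\lambda-q)\,dK. \tag{12}$$

Let $\Gamma$ be the least continuous, nonnegative, nondecreasing, concave function on $[0,\infty)$ such that

$$\Gamma(q(K))\ge\lambda(K)-q(K)\quad\text{for a.e. }K .$$

In words, plot the marginal credit premium against the default intensity and take the concave majorant.

**Theorem 3 : The fund for a quoted spread**

*Under these assumptions $g^*<\infty$, and*

$$\rho=\bar r+\Gamma(0),\qquad v^*=\beta^+/\sigma,\qquad k(z)=1+\Gamma'(q(1+z)).$$

**Proof:** For a triple $(\hat\rho,\hat v,\hat k)$ put $\Lambda(K)=\hat\rho-\bar r+\int_{\{1+z<K\}}(\hat k-1)\,d\nu$. By (12) and Fubini's theorem, the left side of (8) minus the right side equals

$$G(0)(\bar r-\hat\rho)+G'(1)(\beta-\hat v\sigma)+\int_0^1G'(\lambda-q-\Lambda)\,dK .$$

Testing with cash and with thin tranches shows that (8) is equivalent to

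$$\hat\rho\ge\bar r,\qquad\hat v\sigma\ge\beta,\qquad\Lambda\ge\lambda-q\ \text{ a.e.} \tag{13}$$

The map $z\mapsto q(1+z)$ carries $\nu$ to Lebesgue measure on $[0,q(1)]$. So the triple in the theorem has $\Lambda=\Gamma\circ q$ and is a price bound. In particular $g^*<\infty$.

The true $f^*$ is an a.e. limit of nondecreasing functions, so the true $k$ is nonincreasing. Hence its function $\Lambda$ has the form $\tilde\Gamma\circ q$ with $\tilde\Gamma$ continuous, nondecreasing and concave. By (13) we have $\tilde\Gamma\ge\Gamma$ and $|v^*|\ge\beta^+/\sigma$.

Put $\Delta=\tilde\Gamma-\Gamma\geq0$ and $\omega=\psi'(1+\Gamma')$. The function $\omega$ is nonincreasing with values in $[0,1)$. Let $t_c$ be the length of the interval $\{t\in(0,q(1)):\omega(t)>c\}$. By convexity of $\psi$, the cost of the true triple exceeds that of our triple by at least

$$\Delta(0)+\int_0^{q(1)}\omega\,\Delta'\,dt=\int_0^1\Delta(t_c)\,dc\ge0 .$$

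By Proposition 2 the two triples coincide. □

**Example 1**

Take the polygon of Krekel's Example 2, with $\bar r=5\%$, $b=12\%$ and $\sigma=20\%$. Add crashes of intensity $0.1$ and uniform size, so that $q(K)=0.1K$. The marginal spread is

| $u$ | $(1,1.5)$ | $(1.5,2)$ | $(2,2.5)$ | $(2.5,\infty)$ |
|---|---|---|---|---|
| $\lambda$ | $0.03u^2-0.03$ | $0.06u^2-0.075$ | $0.03u^2-0.015$ | $0.06$ |

One finds $\Gamma(t)=\min(2.3t,\,0.115)$ and $\beta=6\%$. The fund has $1.5$ times the volatility of the stock. It loses nothing in crashes smaller than $50\%$ and keeps $1/3.3$ of its value in larger ones. Formula (9) now gives the solution for every $U$.

**Remark 3**

Suppose instead that $s$ jumps upwards at some $K\in(0,1)$, as a step function does. A tranche of width $\varepsilon$ around $K$ has no volatility and an expected return of order $1/\varepsilon$. Mixing it equally with cash shows that $g^*=\infty$. So, under the law of one price, steps in the spread permit unbounded profit to an investor who can also lend.

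### 5.2 Several stocks with a pricing kernel

Now let $n$ be arbitrary. Suppose that stocks and loans are priced by one kernel. This means that for some $\theta\in\mathbb R^n$ and some positive $\kappa\in L^2(\nu)$,

$$a=\bar r+\theta'v+\int(\kappa-1)(1-f)\,d\nu\quad\text{on }\mathcal C. \tag{14}$$

Monotonicity on $\mathcal Z$ refers to the componentwise order. Let $\kappa^\downarrow$ be the $L^2(\nu)$ projection of $\kappa$ onto the closed convex cone of nonincreasing functions. Let $\Sigma$ be the convex cone generated by $\sigma_1,\dots,\sigma_n$. Write $V_m$ for the value of (3) when only positions in $\mathcal C_m$ may be used.

**Theorem 4 : Three layers of credit**

*Let $\nu$ be finite and let (14) hold.*

*(a) We have $g^*<\infty$, $\rho=\bar r$ and $k=\max(1,\kappa^\downarrow)$, and $v^*$ is the projection of $\theta$ onto $\Sigma$.*

*(b) For every $U$ we have $V_3=V$. If $n=1$, then $V_2=V$.*

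*(c) For every $n\ge2$ there is such a market with $V_2<V$ for logarithmic utility. For $n=1$ there is one with $V_1<V$.*

The construction in (b) is a financial version of the interpolation by monotone neural networks in Mikulincer and Reichman (2022) and Sartor, Sinigaglia and Susto (2025).

**Proof:**

*Step 1: attainable positions.* Let $\mathcal M$ be the set of positions which satisfy (14), have $v\in\Sigma$, and have $f$ a.e. equal to a nondecreasing Borel function. It is closed and convex, and it contains $\mathcal C$. We show that $\overline{\mathcal C_3}=\mathcal M$. By (14) we only have to approximate $v$ and $f$.

Fix $c\in(-1,0)^n$ and a small $\eta>0$, and put $K_i=1+c_i$.

1. Pool the loans of size $K_i$ on the stocks $i=1,\dots,n$, with weights proportional to $K_i$. This gives $v=0$ and $f=1-\sum_i(c_i-z_i)^+/\sum_iK_i$.
2. Take a margin account on this pool with $1-K=\eta/\sum_iK_i$. Its survival function is $f_c(z)=\big(1-\eta^{-1}\sum_i(c_i-z_i)^+\big)^+$.
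3. Lend $K=1/m$ against an equally weighted pool of $m\ge2$ such accounts. This gives $f=\min(1,f_{c^1}+\dots+f_{c^m})$.

Let $B\subset\mathcal Z$ be compact and nonempty, and let $B^\uparrow$ be the set of points which dominate a point of $B$. Cover $B$ by finitely many open orthants $\{z>c^j\}$, where $c^j=x^j-\eta\mathbf 1$ and $x^j\in B$. Then $f=1$ on $B^\uparrow$, and $f=0$ at points whose sup-distance from $B^\uparrow$ exceeds $2\eta$. So $f\to1_{B^\uparrow}$ as $\eta\downarrow0$.

By inner regularity we obtain the indicator of every Borel upper set. The empty set is obtained by letting $B$ be a point which tends to the origin. Convex combinations and limits then give all nondecreasing $f$, with $v=0$. If $n=1$, one orthant suffices and the third layer is not needed.

To add the volatility $t\sigma_i$, place the weight $\varepsilon$ in a margin account on stock $i$ with $1-K=\varepsilon/t$, and let $\varepsilon\downarrow0$. This changes $f$ by at most $\varepsilon$.

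Hence $\overline{\mathcal C_3}=\overline{\mathcal C}=\mathcal M$, and $\overline{\mathcal C_2}=\mathcal M$ if $n=1$. By Lemma 2, $X^*$ is a limit in probability of final wealths which use only these layers. The cash argument in the proof of Theorem 1(c) gives (b), once we know that $g^*<\infty$.

*Step 2: proof of (a).* Let $(\bar r,\hat v,\hat k)$ be the triple stated in (a). For a position in $\mathcal M$, the projection properties give $\theta'v\le\hat v'v$ and

$$\int(\kappa-\hat k)(1-f)\,d\nu\le\int(\kappa-\kappa^\downarrow)(1-f)\,d\nu\le0 .$$

So the triple is a price bound, and $g^*<\infty$.

For Lipschitz $\phi$, the functions $\kappa^\downarrow\pm\varepsilon\phi(\kappa^\downarrow)$ are nonincreasing when $\varepsilon$ is small. Hence $\int(\kappa-\kappa^\downarrow)\phi(\kappa^\downarrow)\,d\nu=0$. Also $\theta'\hat v=|\hat v|^2$. Therefore the position in $\mathcal M$ with $v=\hat v$ and $f=1/\hat k$ satisfies (8) with equality. Its growth rate equals the cost of the triple, and Proposition 2 gives (a).

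*Step 3: proof of (c).* Let $n=2$; further stocks can be added without jumps. Let $\nu$ have unit masses at the seven points

$$z^j=-\tfrac1{10}(j,\,5-j)\quad(j=1,\dots,4),\qquad z^0=-(\tfrac12,\tfrac12),\qquad z^+=\tfrac12z^2,\qquad z^-=\tfrac12(z^0+z^3).$$

Put $\kappa=1$ on $\{z_1+z_2>-\frac12\}\cup\{z^1,z^3\}$ and $\kappa=2$ elsewhere. Take $\theta=0$, and define drifts and rates by (14). This $\kappa$ is nonincreasing, so $f^*=1/\kappa$.

Write $f^j=f(z^j)$ and consider the inequalities

$$1-f^2\le\Phi_1(f):=(1-f^1)+(1-f^3)+2(1-f^+), \tag{15}$$

$$f^3-f^0\le\Phi_2(f):=(f^2-f^0)+(f^4-f^0)+2(f^--f^0). \tag{16}$$

Every survival function from $\mathcal C_1$ is the sum of a convex and a concave nondecreasing function, and $f(0)=1$. Each summand satisfies (15) and (16), with $1$ replaced by its value at the origin:

* For the convex summand, use $z^+=\frac12(0+z^2)$ and $z^3=\frac12(z^2+z^4)$.
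* For the concave summand, use $z^2=\frac12(z^1+z^3)$ and $z^-=\frac12(z^0+z^3)$.

So both inequalities hold on $\mathcal C_1$.

The operation $M_K$ transforms $1-f$ by the increasing subadditive map $t\mapsto\min(1,t/(1-K))$. It therefore preserves (15). The operation $L_K$ transforms $f-f^0$, at the seven points, by $t\mapsto\min(t,(K-f^0)^+)/K$. It therefore preserves (16). Either inequality implies

$$f^3-f^2\le\Phi_1(f)+\Phi_2(f).$$

This inequality is affine, so it holds on $\overline{\mathcal C_2}$. For $f^*$ it would read $\frac12\le0$. Thus $A^*\notin\overline{\mathcal C_2}$, and Proposition 1 gives $\sup_{\mathcal C_2}g<g^*$. Since $E\ln X_T=\ln x+E\int_0^Tg(A_t)\,dt$, we conclude that $V_2<V$.

For $n=1$ take unit masses at $-\frac14,-\frac12,-\frac34$, with $\kappa=1,2,2$. The same decomposition shows that on $\mathcal C_1$

$$f(-\tfrac14)-f(-\tfrac12)\le\big(1-f(-\tfrac14)\big)+\big(f(-\tfrac12)-f(-\tfrac34)\big),$$

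and $f^*=1/\kappa$ violates this. □

## 6 The Equilibrium Spread

So far prices and rates were given. We now let the investors determine both. The coefficients become state dependent, and the argument does not use Theorem 1.

There is one share, which pays $D=e^{Y_T}$ at time $T$. Here $Y$ is a Brownian motion with constant drift and volatility $\sigma>0$, plus the jumps $\ln(1+z)$, and $\nu$ is finite. Cash is the unit of account, so $\bar r=0$, and its supply is zero.

Investor $i=1,\dots,m$ starts with $e_i>0$ shares, where $\sum e_i=1$. His utility function $U_i$ is $C^2$ with $U_i'>0$. His relative risk aversion $R_i(x)=-xU_i''(x)/U_i'(x)$ is nonincreasing, with values in a fixed interval $[\underline R,\overline R]\subset(0,\infty)$. We assume $\int(1+z)^{-\overline R}d\nu<\infty$.

The market quotes a share price $S_t$ without upward jumps and a marginal spread $\lambda_t(K)$. As in Section 5.1, a loan of $KS_{t-}$ against one share bears the rate $s_t(K)=K^{-1}\int_0^K\lambda_t$.

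We allow a continuum of loans. An investor's holdings consist of cash $c_t\ge0$ and a predictable function $\eta_t(K)$, $0<K\le1$, which is locally bounded in time, uniformly in $K$. Here $\eta_t(1)$ is the number of shares, and $\eta_t(K)-\eta_t(1)$ is the number of loans granted, less the number taken, at levels above $K$. Every loan taken must be backed by a share or by a larger loan granted. This is the condition $\eta_t\ge0$.

Let $C^K_t$ count the crashes with $S_t<KS_{t-}$. Wealth satisfies $X_{t-}=c_t+S_{t-}\int_0^1\eta_t\,dK$ and

$$dX_t=\eta_t(1)\,dS_t+S_{t-}\int_0^1\big(\eta_t(K)-\eta_t(1)\big)\big(\lambda_t(K)\,dt-dC^K_t\big)\,dK. \tag{17}$$

An *equilibrium* consists of $(S,\lambda)$ with $S_T=D$ and of holdings which maximise $EU_i(X_T)$ given $X_0=e_iS_0$, such that $\sum_ic^i_t=0$ and $\sum_i\eta^i_t(K)=1$ for all $K$. The last condition clears the share market and every loan market.

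**Theorem 5 : Equilibrium with default**

*Under these assumptions there is an equilibrium whose allocation of $D$ is Pareto optimal. It has the following form. For suitable weights $\alpha_i>0$, let $\xi(x)$ solve $\sum_iI_i(\xi(x)/\alpha_i)=x$, and put*

$$\Xi(t,y)=E[\xi(D)\mid Y_t=y],\qquad\hat S(t,y)=E[\xi(D)D\mid Y_t=y]\big/\Xi(t,y).$$

*Then $S_t=\hat S(t,Y_t)$. With $Y^z_t=Y_{t-}+\ln(1+z)$, the marginal spread is*

$$\lambda_t(K)=\int1_{\{\hat S(t,Y_t^z)<KS_{t-}\}}\ \frac{\Xi(t,Y^z_t)}{\Xi(t,Y_{t-})}\ \nu(dz). \tag{18}$$

*It is nondecreasing in $K$ and at least as large as the true default intensity. As $K\uparrow1$, the expected return of the loan converges to a limit which lies below that of the stock by at least $\underline R\sigma^2$.*

**Proof:**

*Weights.* We use the method of Negishi (1960). For $\alpha$ in the unit simplex put $x_i(D)=I_i(\xi(D)/\alpha_i)$, with $x_i=0$ if $\alpha_i=0$. Some $x_i$ is at least $D/m$, so

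$$\xi(D)\le\max_iU_i'(D/m)\le C\big(1+D^{-\overline R}\big).$$

Hence $B_i(\alpha)=E[\xi(D)(e_iD-x_i(D))]$ is continuous. These functions sum to zero, and $B_i>0$ where $\alpha_i=0$.

By Brouwer's theorem, the map $\alpha_i\mapsto(\alpha_i+B_i^+)/(1+\sum_jB_j^+)$ has a fixed point. There $B_i^+=\alpha_i\sum_jB_j^+$. This forces all $\alpha_i>0$, and then all $B_i=0$.

Let $Q$ have density proportional to $\xi(D)$. Then $E_Q\,x_i(D)=e_iS_0$. The allocation maximises $\sum\alpha_iU_i$ state by state, so it is Pareto optimal.

*Monotonicity.* The function $w\mapsto\ln I_i(e^{-w}/\alpha_i)$ has derivative $1/R_i(I_i(e^{-w}/\alpha_i))$, so it is convex. Therefore $w\mapsto\ln\sum_iI_i(e^{-w}/\alpha_i)$ is convex, with slope in $[1/\overline R,1/\underline R]$. Inverting, we see that $y\mapsto\ln\xi(e^y)$ is convex, with slope in $[-\overline R,-\underline R]$.

Let $\zeta=Y_T-Y_t$. Given $Y_t=y$, the $Q$-law of $\zeta$ has a density proportional to $\xi(e^{y+\zeta})$ with respect to its original law. For $y<y'$, convexity makes the likelihood ratio $\xi(e^{y'+\zeta})/\xi(e^{y+\zeta})$ nondecreasing in $\zeta$. So this law increases stochastically with $y$. It follows that

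$$\hat X_i(t,y)=E_Q\big[x_i(e^{y+\zeta})\mid Y_t=y\big]\qquad\text{and}\qquad e^{-y}\hat S(t,y)=E_Q\big[e^\zeta\mid Y_t=y\big]$$

are nondecreasing in $y$.

For $t<T$ these functions and $\Xi$ are $C^{1,2}$. Indeed, the integrands are bounded by $C(e^y+e^{-\overline Ry})$, they are smoothed by a Gaussian kernel, and the jumps have the corresponding exponential moments.

Thus $\partial_y\ln\hat S\ge1$, and $\hat S(t,\cdot)$ is a diffeomorphism from $\mathbb R$ onto $(0,\infty)$. Write $\hat X_i(t,y)=F_i(t,\hat S(t,y))$. Each $F_i(t,\cdot)$ is nonnegative and nondecreasing, and $\sum_iF_i(t,s)=s$. Hence $F_i(t,0+)=0$ and $0\le\partial_sF_i\le1$.

*Holdings.* Put $c^i=0$ and $\eta^i_t(K)=\partial_sF_i(t,KS_{t-})$. These holdings are nonnegative, clear all markets, and are worth $F_i(t,S_{t-})$.

Under $Q$ the price $S$ is a martingale. By Girsanov's theorem, (18) is the $Q$-intensity of $C^K$. So the right side of (17) is a local $Q$-martingale for all holdings.

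For $\eta^i$, it has the continuous martingale part $\partial_sF_i(t,S_{t-})\,dS^c_t$ and the jumps $F_i(t,S_t)-F_i(t,S_{t-})$. By Itô's formula the same is true of the $Q$-martingale $F_i(t,S_t)=E_Q[x_i(D)\mid\mathcal F_t]$. Hence the two processes have the same increments. Both are a.s. continuous at $T$, so $\eta^i$ finances $x_i(D)$ from $e_iS_0$.

Any other holdings give a nonnegative local $Q$-martingale, and thus $E_QX_T\le e_iS_0$. Since $U_i'(x_i(D))=\xi(D)/\alpha_i$, concavity gives $EU_i(X_T)\le EU_i(x_i(D))$. We have an equilibrium.

*The spread.* Monotonicity in $K$ is clear from (18). As $\Xi$ decreases in $y$, we have $\lambda_t\ge q_t$, where $q_t(K)$ is the true default intensity.

The expected return of the loan is $K^{-1}\int_0^K(\lambda_t-q_t)$, which tends to $\int_0^1(\lambda_t-q_t)\,dK$. Under $Q$, the process $W$ has drift $\sigma\,\partial_y\ln\Xi$ and $S$ has none. So the true expected return of the stock is

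$$\int_0^1(\lambda_t-q_t)\,dK-\sigma^2\,(\partial_y\ln\Xi)\,(\partial_y\ln\hat S).$$

Finally, $-\partial_y\ln\Xi\ge\underline R$ and $\partial_y\ln\hat S\ge1$. □

**Remark 4**

Krekel (2002) expects the yield of a loan to approach the return of the stock as leverage grows. In this equilibrium the two expected returns stay apart. A lender who renews the loan continuously takes over the crash risk, but never the diffusion risk.

Formula (18) also shows that $Ks_t(K)$ is convex and that $s_t(0+)=0$. A nonzero spread with these properties cannot be constant at high leverage. So it is not a step function or a polygon in Krekel's sense. Nor is it logistic, since the logistic spread is positive at $u=1$.

## 7 Conclusions

**Scope of the results**

Theorem 1 allows any number of stocks, any Lévy measure of crashes and any loan rates. It uses constant coefficients, the absence of upward jumps, and the possibility of granting a loan at the rate at which it can be taken. We do not treat a wedge between these two rates, or costs of bankruptcy. The optimum is in general a limit of strategies with finitely many loans and need not be such a strategy itself. Theorem 5 asserts existence of an equilibrium, not uniqueness.

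**Closing remarks**

When the default behind a credit spread is part of the model, the portfolio problem becomes simpler. Borrowers and lenders cut the growth optimal fund into pieces, and the balance sheet identity (1) fixes the price of each piece. One static problem, the maximisation of $g$, then solves the dynamic problem for all utility functions considered here. On the fund itself, the link between spread and default risk is given by (11), whatever rates are quoted on other collateral.
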